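# Butterfly Peeling in Linear Space and Subquadratic Work

Claude

*Autonomous unpublished manuscript*

## Abstract

The wing and tip decompositions of a bipartite graph are obtained by repeatedly removing an edge or a vertex that lies in the fewest butterflies. On a graph with $n$ vertices, $m$ edges, and arboricity $\alpha$, butterflies can be counted in $O(\alpha m)=O(m^{3/2})$ work and linear space. Known peeling algorithms, however, either take $\Omega(m^2)$ work in the worst case or store an index of up to $\Theta(m^{3/2})$ wedges. We show that both costs can be avoided at once.

We compute all wing numbers in $O(m^{7/4}\log^2 m)$ expected work and $O(m)$ space, and all tip numbers in $O(m^{3/2}\log^3 m)$ expected work and $O(m)$ space. We also compute all wing numbers in $O(\alpha m\log^3 m)$ expected work and $O(\min(n^2,\alpha m))$ space. The algorithms are sequential and randomized, and their output is always exact. Our main tool is a linear-space structure that tracks, within a constant factor, how many butterflies each edge has lost since it was last examined.

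## 1 Introduction

A *butterfly* is a 4-cycle in a bipartite graph. Regions that are rich in butterflies are a standard model of dense communities, and Zou [15] and Sarıyüce and Pinar [12] organized them into hierarchies by peeling. Edge peeling gives the *wing* (or *bitruss*) decomposition, and vertex peeling gives the *tip* decomposition.

Shi and Shun [13] give two kinds of algorithms for each decomposition. The first kind recomputes wedges (paths of length two) from the graph after every removal. The second kind stores the $O(\alpha m)$ wedges used by the counting algorithm of Chiba and Nishizeki [3], as in the index of Wang et al. [14]. Both kinds take quadratic work in the worst case. Lin et al. [10] later showed that edge peeling need not enumerate butterflies. Placing distributed-tracking counters on the wedge index brings the work down to $O(\alpha m\operatorname{polylog} m)$, but it retains the index.

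The index can be much larger than the graph. On $K_{t,t}$ it has size $\Theta(m^{3/2})$. Counting does not need it, since counting can process the wedges of one vertex and then discard them. Peeling returns to the same wedges many times, in an order that is not known in advance. This suggests a question about the work-space tradeoffs of [13]:

> *Does subquadratic butterfly peeling need more memory than the graph itself?*

We show that it does not. Table 1 lists our bounds. To our knowledge, they are the first for either decomposition with linear space and $O(m^{2-\varepsilon})$ work on all bipartite graphs.

| Problem | Source | Work | Space |
|---|---|---|---|
| Wing | [12, 13, 15] | $m^2$ | $m$ |
| Wing | [13, 14] | $\alpha m+b$ | $\alpha m$ |
| Wing | Index with tracking [10] | $\alpha m$ | $\alpha m$ |
| Wing | **Theorem 4.5** | $m^{7/4}$ | $m$ |
| Wing | **Theorem 4.6** | $\alpha m$ | $\min(n^2,\alpha m)$ |
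| Tip | [12], with a heap | $\sum_{v\in V}\deg(v)^2$ | $m$ |
| Tip | [13] | $\alpha m+b$ | $\alpha m$ |
| Tip | **Theorem 4.8** | $m^{3/2}$ | $m$ |

*Table 1. Upper bounds for exact peeling, with logarithmic factors omitted from the work. Here $b$ is the number of butterflies, and $V$ is the side that is not peeled. Both $b$ and $\sum_{v\in V}\deg(v)^2$ can be $\Theta(m^2)$.*

Our algorithms compute the exact butterfly count of an edge or vertex only a polylogarithmic number of times in expectation. The difficulty is to notice when a count has dropped enough to need recomputing. An index does this by keeping state on every wedge.

For edge peeling in linear space, we instead keep at each vertex a log of about $m^{1/4}$ recent events. From two logs we can reconstruct how many wedges between the two vertices have recently been destroyed. We scan the remaining wedges between them only when this number is a power of two, and we charge their edges in advance for the losses to come. The charges are only accurate within a constant factor, but this suffices for exact peeling.

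Our contributions are the following.

1. An exact wing decomposition algorithm with linear space and $O(m^{7/4}\log^2 m)$ expected work.
2. An exact wing decomposition algorithm that matches the space bound proved for *counting* in [13], and matches its work up to logarithmic factors. On dense graphs, it uses $O(n^2)$ space where the index uses $\Theta(n^3)$.
3. An exact tip decomposition algorithm with linear space, whose expected work is within logarithmic factors of the $O(m^{3/2})$ bound of Chiba and Nishizeki for counting.

## 2 Preliminaries

**Graph Notation.** The input $G=(U,V,E)$ is a simple bipartite graph without isolated vertices. The notations $N(v)$ and $\deg(v)$ always refer to $G$, even after deletions. We order the vertices by decreasing degree, breaking ties arbitrarily, and write $x\prec y$ if $x$ comes first. A vertex is *heavy* if its degree exceeds $\sqrt m$, and *light* otherwise. Each side has at most $\sqrt m$ heavy vertices. We use the bounds of Chiba and Nishizeki [3]:
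$$\sum_{\{u,v\}\in E}\min(\deg(u),\deg(v))=O(\alpha m),\qquad \alpha=O(\sqrt m). \tag{1}$$

**Peeling Numbers.** The *items* are the edges in wing decomposition, and the vertices of $U$ in tip decomposition. Either side may be chosen as $U$. A set $X$ of items is *$k$-dense* if each of its items lies in at least $k$ butterflies whose items all belong to $X$. The wing or tip number $\theta(e)$ is the largest $k$ for which some $k$-dense set contains $e$. Requiring $X$ to be connected through butterflies, as in [12, 13], gives the same numbers, since we can pass to the component of $e$.

An item is *live* until it is deleted. A wedge or butterfly is live while all of its items are, and it *dies* when the first of them is deleted. We write $s(e)$ for the number of live butterflies containing $e$. Note that $s(e)\le m^2$.

**Wedges and Blooms.** From now on, a *wedge* is a path $(x,y,z)$ with $x\prec y$ and $x\prec z$. Its *endpoints* are $x$ and $z$, and its *center* is $y$. By (1), the number $W$ of wedges is $O(\alpha m)$. Following [14], a nonempty set consisting of all wedges with endpoints $x\prec z$ is a *bloom*, written $B(x,z)$.

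Distinct wedges in a bloom are edge-disjoint. Splitting a butterfly at its earliest vertex and the opposite vertex gives a bijection between butterflies and unordered pairs of wedges in a common bloom. We let $h(e)$ be the number of wedges containing the edge $e$, so that $\sum_e h(e)=2W$.

**Model of Computation.** We use a sequential word RAM with $O(\log m)$-bit words and access to random integers. Work is the number of instructions. Space is the worst-case number of words, including the input. We assume that $m$ is larger than a suitable constant, and we fix $K=\lceil C\ln m\rceil$ for a sufficiently large constant $C$.

**Primitives.** We sort the adjacency arrays by $\prec$ and store the edges in a static hash table. The table takes $O(m)$ space, $O(m)$ expected construction work, and $O(1)$ work per lookup [5]. Each edge records its positions in the two adjacency arrays and the time of its deletion, if any.

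We can then test in $O(1)$ work whether $y$ is the center of a live wedge in $B(x,z)$. Hence we can *scan* the bloom in $O(\deg(z))$ work. We can also list the wedges containing an edge $e=\{a,b\}$, where $a\prec b$, in $O(1+h(e))$ work. Up to reversal, they are the paths $(a,b,c)$ with $c\in N(b)\setminus\{a\}$, and the paths $(c,a,b)$ with $c\in N(a)$ and $c\prec a$.

Finally, a *blocked array* represents an array of nonnegative weights, each of which can be evaluated in $O(1)$ work. We cut the array into blocks of $\beta$ positions and store only the block sums, in a balanced tree of partial sums. This takes $O(1)$ words per block, and blocks that are always zero can be omitted. The total weight is available in $O(1)$ work, and changing one weight takes $O(\log m)$ work. Finding where the prefix sums first exceed a given value takes $O(\beta+\log m)$ work.

## 3 Peeling Framework

All three algorithms share the main loop of Section 3.1 and the verification step of Section 3.2. Two of them also use the sampling rule of Section 3.3.

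### 3.1 Main loop

We need a structure with three operations.

- $\mathrm{Count}(e)$ returns $s(e)$ exactly.
- $\mathrm{Arm}(e,\tau)$ makes $e$ *armed*, with a positive integer *tolerance* $\tau$ that replaces any earlier one. The *loss* of $e$ is the decrease in $s(e)$ since it was last armed.
- $\mathrm{Delete}(e)$ deletes and disarms $e$. It may also *wake* other armed items, which makes them unarmed.

A *miss* occurs if, at the end of a deletion, some item is still armed although its loss is at least its tolerance.

```text
Algorithm 1: Peeling
1  k ← 0; all items are live and unarmed
2  while some item is live do
3      if some live item is unarmed then let e be such an item
4      else let e be a live item with minimum φ(e); k ← max(k, φ(e))
5      s ← Count(e)
6      if s ≤ k then out(e) ← k; Delete(e)
7      else τ ← ⌈(s − k)/2⌉; φ(e) ← s − τ + 1; Arm(e, τ)
```

We call an iteration a *check* of $e$. With the armed items in a heap keyed by $\varphi$, a check takes $O(\log m)$ work outside the three operations.

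The *gap* of a live item is $s(e)-k$, and it never increases. Suppose that $e$ is armed with gap $g$ and is next selected on Line 4. Then $k\ge\varphi(e)$, so its gap is now at most $\tau-1<g/2$. Line 4 therefore selects each item $O(\log m)$ times. Every other check of an item, except its first, follows a wake. A deletion wakes each item at most once, so every run ends after $O(m)$ checks per item, even if misses occur.

**Lemma 3.1.** *Every run has $\mathrm{out}(e)\ge\theta(e)$ for all items $e$. If no miss occurs, then equality holds for all $e$.*

*Proof.* Let $X$ be a $\theta(e)$-dense set containing $e$. The first item of $X$ to be deleted has count at least $\theta(e)$ at that time. Thus $k\ge\theta(e)$ from then on.

Now suppose that there is no miss. Whenever Line 4 increases $k$, every live item $f$ is armed and satisfies $s(f)\ge\varphi(f)\ge k$ for the new value of $k$. The live set is then $k$-dense, and it contains every item that will receive this value. The value $k=0$ needs no argument. ∎

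### 3.2 Verification

We claim that $\mathrm{out}=\theta$ if and only if each item $e$ lies in at least $\mathrm{out}(e)$ butterflies whose items all have output at least $\mathrm{out}(e)$. The condition holds for $\theta$ by definition. Conversely, it makes every set $\{e:\mathrm{out}(e)\ge j\}$ $j$-dense. This gives $\mathrm{out}\le\theta$, and Lemma 3.1 gives the reverse inequality.

To test the condition, we process one vertex $x$ at a time. At most $m$ wedges have first endpoint $x$. We give each of them the minimum output among its items as a value, group them into blooms, and sort each bloom by value.

For an item $e$ in a bloom, we find by binary search the number $j$ of wedges in the bloom with value at least $\mathrm{out}(e)$. If $e$ is an endpoint, the bloom contributes $\binom j2$ butterflies. Otherwise, $e$ lies in a single wedge of the bloom. The contribution is $j-1$ if this wedge is among the $j$, and zero if not. The whole test takes $O(\alpha m\log m)$ work and $O(m)$ space.

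Repeating independent runs until the test succeeds gives the following lemma.

**Lemma 3.2.** *Suppose that a run of Algorithm 1 takes $T$ expected work and $S$ space, and has a miss with probability at most $1/2$. Then all peeling numbers can be computed without error in $O(T+\alpha m\log m)$ expected work and $O(S+m)$ space.*

### 3.3 Waking by sampling

Give an armed item with tolerance $\tau$ the *rate*
$$p(e)=K/2^{\lfloor\log_2\tau\rfloor}\in[K/\tau,\,2K/\tau].$$
Unarmed and deleted items have rate zero. All rates are multiples of $1/M$, where $M$ is the least power of two that is at least $m^2$.

We describe the effect of a deletion by a sequence of *loss lists*, which will not be stored. Each entry of a list is an item together with a nonnegative integer *amount*. We require that no item appears twice in one list, and that the amounts of each surviving item sum to the decrease in its count. The lists depend only on the live set and the deleted item.

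We process the lists one at a time by systematic sampling [11]. An entry $(e,a)$ receives a half-open interval of length $a\,p(e)$, and these intervals are placed consecutively starting at zero. We draw a fresh offset $\xi$ uniformly from the multiples of $1/M$ in $[0,1)$, and wake every item whose interval meets $\xi+\mathbb Z$. The rates of these items are set to zero before the next list is processed. Conditioned on the past, the entry $(e,a)$ wakes $e$ with probability exactly $\min(1,a\,p(e))$.

To process a list, we need only its total length and one *search* per woken item. A search finds the interval containing a given point. After each search, we move to the first point of $\xi+\mathbb Z$ beyond that interval.

**Lemma 3.3.** *Under this rule, a miss occurs with probability at most $1/2$, and each item is checked $O(\log^2 m)$ times in expectation.*

*Proof.* Fix an item and one of its armings, with rate $p$ and tolerance $\tau$. Follow the lists processed until the item is next checked, and let $\sigma$ be the sum of its amounts so far. Consider the quantity that equals $\exp(p\sigma)$ until the item is woken, and zero afterwards. It starts at $1$, and it is a supermartingale because
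$$(1-\min(1,pa))\exp(pa)\le 1.$$
A miss requires it to reach $\exp(p\tau)\ge\exp(K)$. By the maximal inequality, this has probability at most $\exp(-K)$. A union bound over the $O(m^2)$ possible armings proves the first claim.

For the second claim, regard the gap of $e$ as decreasing after each list by the amount of $e$ in that list. Say that $e$ is *at scale $j$* while it is armed and its gap at the last arming was in $[2^j,2^{j+1})$. Its rate is then at most $4K/2^j$.

Call a list processed at scale $j$ *early* if the gap is still at least $2^j$ after it. This is determined before the offset is drawn. Since the gap never increases, the amounts of $e$ in all early lists at scale $j$ sum to less than $2^j$. These lists therefore wake $e$ at most $4K$ times in expectation. If any other list wakes $e$ at scale $j$, then $e$ never returns to that scale. There are $O(\log m)$ scales, so $e$ is woken $O(K\log m)$ times in expectation. ∎

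## 4 Peeling Algorithms

### 4.1 Per edge in linear space

Let $r=\lceil m^{1/4}\rceil$. We use two separate structures, and pass each deletion to both. The first answers Count, and the second decides which edges to wake.

#### 4.1.1 Exact counts

We maintain a subgraph $H$ of $G$ consisting of the live edges and some deleted edges, which we call *pending*. Each vertex has a list of its pending edges, and between operations it has fewer than $r$ of them. Let $c_H(a,a')$ be the number of common neighbors of $a$ and $a'$ in $H$. We store

- the number $s_H(e)$ of butterflies of $H$ containing $e$, for each edge $e$ of $H$; and
- the value $c_H(a,a')$, for each pair of heavy vertices on the same side.

This takes $O(m)$ space. Any value $c_H(a,a')$ is available in $O(\sqrt m)$ work, from the table or by scanning the neighbors of a light vertex. Initialization takes $O(m^{3/2})$ work and $O(m)$ space. We obtain $s_H$ by processing the wedges of one first endpoint at a time, and we fill the table with one pass over $G$ per heavy vertex.

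**Deletions.** A deleted edge becomes pending. When a vertex $a$ has $r$ pending edges, we remove all of them from $H$. Every butterfly destroyed by this removal contains $a$. To update $s_H$, it therefore suffices to count the butterflies containing both $a$ and $e$, for every edge $e$, before and after the removal.

One pass over the graph gives $c_H(a,a')$ for all $a'\ne a$ on the side of $a$. For an edge $e=\{a',b\}$ of $H$, the desired count is $c_H(a,a')-1$ if $\{a,b\}\in H$, and zero otherwise. For $e=\{a,b\}$, it is the sum of $c_H(a,a')-1$ over the neighbors $a'\ne a$ of $b$ in $H$. This takes $O(m)$ work in total, and it happens at most $m/r$ times.

The table is updated one removed edge at a time. For a heavy endpoint of that edge, we test every other heavy vertex on its side for adjacency in $H$ to the opposite endpoint. This takes $O(\sqrt m)$ work per edge.

**Queries.** Let $e=\{u,v\}$ be live. A butterfly of $H$ through $e$ has two *adjacent* edges $\{u,v'\}$ and $\{u',v\}$, and an *opposite* edge $\{u',v'\}$. By inclusion-exclusion,
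$$s(e)=s_H(e)-\sum_{\{u,v'\}\text{ pending}}\bigl(c_H(v,v')-1\bigr)-\sum_{\{u',v\}\text{ pending}}\bigl(c_H(u,u')-1\bigr)+Z-Q.$$
Here $Z$ counts those butterflies in which both adjacent edges are pending, and $Q$ counts those in which only the opposite edge is pending.

The two sums take $O(r\sqrt m)$ work, and $Z$ takes $O(r^2)$ work. To compute $Q$, suppose that $\deg(u)\le\deg(v)$. For each live edge $\{u,v'\}\ne e$ and each pending edge $\{u',v'\}$, we test whether $\{u',v\}$ is live. This takes $O(r\deg(u))$ work. We have shown the following.

**Lemma 4.1.** *In $O(m)$ space, initialization and all deletions take $O(m^{3/2}+m^2/r)$ work, and $\mathrm{Count}(\{u,v\})$ takes $O\bigl(r\sqrt m+r\min(\deg(u),\deg(v))\bigr)$ work.*

#### 4.1.2 Estimating the size of a bloom

Suppose that deleting an edge $f$ kills a wedge $w$ of a bloom $B$, and leaves $c$ live wedges in $B$. No other wedge of $B$ contains $f$, so exactly $c$ butterflies of $B$ die. The other edge of $w$, called the *twin* of $f$, loses all $c$ of them. Each edge of each remaining live wedge loses one.

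To handle the twin, we estimate $c$. Let $B=B(x,z)$ and $d=\deg(z)$. We sample vertices from $N(z)$ independently and uniformly, and call a sample a success if it is the center of a live wedge of $B$. If the $K$-th success occurs on trial $T\le d$, we return $\tilde c=\lfloor 2Kd/T\rfloor$. Otherwise we stop after $d$ trials, scan $B$, and return $\tilde c=c$.

**Lemma 4.2.** *With probability $1-\exp(-\Omega(K))$, the estimate satisfies $c\le\tilde c\le 4c$ and takes $O(Kd/(c+1))$ work. It always takes $O(d)$ work.*

*Proof.* The case $c=0$ and the last claim are immediate. For $c>0$, imagine that the trials continue indefinitely. Each succeeds with probability $c/d$. By Chernoff bounds, $Kd/(2c)\le T\le 2Kd/c$ with probability $1-\exp(-\Omega(K))$. In this event, both possible return values lie in $[c,4c]$, and the work is $O(\min(T,d))=O(Kd/c)$. ∎

We call an estimate *good* if it satisfies both bounds in the first sentence of Lemma 4.2.

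#### 4.1.3 Tracking losses

Each armed edge $e$ has a *charge* $\lambda(e)$. Each vertex $a$ has a *log* $L(a)$, which is the set of edges incident to $a$ that have been armed or deleted since $L(a)$ was last cleared. At the end of an operation, any log with $r$ edges is cleared, and the time of the clearing is recorded. A clearing does nothing else. Since an edge lies in at most two logs, the space is $O(m)$.

The clearings of $L(x)$ and $L(z)$ together divide time into the *epochs* of the bloom $B(x,z)$. We store nothing for a bloom. Nevertheless, we can compute in $O(r)$ work how many of its wedges have died in the current epoch. Such a wedge was killed by an edge incident to $x$ or $z$ that was deleted after the last clearing of both logs. That edge is still in $L(x)\cup L(z)$. So we count the deleted edges in the two logs that lie in a wedge of the bloom, were deleted during the current epoch, and were the first edge of that wedge to be deleted.

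```text
Algorithm 2: Tracking losses
 1  procedure Arm(e, τ)
 2      λ(e) ← 0; record τ; add e to the logs of its two vertices
 3      clear either of these logs if it has r edges

 4  procedure Delete(f)
 5      mark f as deleted; add f to the logs of its two vertices
 6      for each wedge w that has just died, in bloom B = B(x, z), do
 7          estimate the number of live wedges in B, and add the
                estimate to the charge of the twin of f in w
 8          for each edge e in L(x) ∪ L(z) lying in a live wedge of B do
 9              λ(e) ← λ(e) + 1
10          ℓ ← number of wedges of B that died in this epoch, including w
11          if ℓ is a power of two (including 1) then scan B, and
12              for each edge e not in L(x) ∪ L(z) lying in a live wedge of B do
13                  λ(e) ← λ(e) + ℓ
14      wake each armed edge whose charge has reached its tolerance
15      clear either log of the vertices of f if it has r edges
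```

Charges to unarmed edges are ignored. The edges to be woken on Line 14 are collected as their charges increase.

Line 13 pays in advance for future deaths. An edge that is armed in the middle of an epoch has missed the earlier payments, so Lines 8–9 charge it exactly until it leaves the log.

**Lemma 4.3.** *If all estimates are good, then on reaching Line 14, every armed edge $e$ satisfies*
$$\operatorname{loss}(e)\le\lambda(e)\le 4\operatorname{loss}(e).$$

*Proof.* Consider the period since $e$ was last armed. Both its loss and its charge split into contributions from the blooms in which $e$ had a live wedge at the start of this period. Fix such a bloom $B=B(x,z)$, and let $w$ be its unique wedge containing $e$. It suffices to prove the inequalities for the contributions of $B$.

While $w$ is live, each death in $B$ costs $e$ one butterfly. The edge $e$ contains exactly one of $x$ and $z$, say $a$. Arming $e$ placed it in $L(a)$. Until $L(a)$ is next cleared, Line 9 charges $e$ once for each such death, and Line 13 does not charge it.

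That clearing begins a new epoch of $B$. For the rest of the period, $e$ is in neither $L(x)$ nor $L(z)$, since it is not armed again or deleted. In this epoch and each later one, the deaths that occur while $w$ is live are exactly the first $j$ deaths of the epoch, for some $j\ge0$. They cost $e$ exactly $j$ butterflies. Line 13 charges $e$ the sum of the powers of two that are at most $j$, and this sum lies in $[j,2j]$.

Finally, suppose that $w$ dies, leaving $c$ live wedges in $B$. Since $e$ is live, it is the twin of the deleted edge. It loses $c$ butterflies, and Line 7 charges it between $c$ and $4c$. After this, $B$ contributes nothing to either quantity. ∎

**Lemma 4.4.** *If all estimates are good and each edge is armed $O(\log m)$ times, then Algorithm 2 takes $O\bigl((rW+m^2/r)\log^2 m\bigr)$ work in total.*

*Proof.* Let $D$ be the sum of $\deg(z)$ over all blooms $B(x,z)$. There are at most $W$ blooms, so those with $\deg(z)\le r$ contribute at most $rW$. In every other bloom, $\deg(x)\ge\deg(z)>r$. There are at most $2m/r$ such vertices $x$, and the degrees on the side of $x$ sum to $m$. Hence
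$$D\le rW+2m^2/r. \tag{2}$$

Listing the wedges on Line 6 takes $O(m+W)$ work overall. Each wedge dies once, so Lines 8–10 take $O(rW)$ work.

Within one bloom, the values of $c$ estimated on Line 7 are distinct integers in $[0,\deg(z))$. By Lemma 4.2 and a harmonic sum, all estimates take $O(KD\log m)$ work.

An epoch has $O(\log m)$ scans, each taking $O(\deg(z))$ work. The first epochs of all blooms therefore cost $O(D\log m)$. Every later epoch begins with the clearing of some log $L(a)$. Scanning a bloom with endpoints $a$ and $a'$ takes $O(\min(\deg(a),\deg(a')))$ work, and this sums to $O(m)$ over all $a'$. Thus the epochs begun by one clearing cost $O(m\log m)$ in total. There are $O(m\log m)$ insertions into logs, and so $O(m\log m/r)$ clearings. All later epochs together cost $O(m^2\log^2 m/r)$.

With a membership flag on each end of each edge, maintaining the logs takes $O(m\log m)$ work. Adding these terms and using (2) proves the lemma. ∎

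#### 4.1.4 Total work

We run Algorithm 1 with the two structures above. Suppose first that all estimates are good. By Lemma 4.3, an edge whose loss reaches its tolerance is woken, so there is no miss. Also, an edge that is armed with gap $g$ and then woken has lost at least $\tau/4\ge g/8$ butterflies. Its gap has therefore dropped to at most $7g/8$. It follows that each edge is checked $O(\log m)$ times.

By Lemma 4.1 and (1), the exact counts take $O(m^2/r+rm^{3/2}\log m)$ work. By Lemma 4.4, tracking the losses takes $O((rm^{3/2}+m^2/r)\log^2 m)$ work. With $r=\lceil m^{1/4}\rceil$, the sum is $O(m^{7/4}\log^2 m)$.

A run makes at most $W$ estimates, each with fresh randomness. They are all good with probability $1-W\exp(-\Omega(K))$. In any case, the run makes $O(m^2)$ checks, so its work is bounded by a fixed polynomial in $m$. For a large enough constant $C$, the runs with a bad estimate contribute $O(1)$ to the expected work. Lemma 3.2 now gives our main result.

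**Theorem 4.5.** *The wing numbers of a bipartite graph with $m$ edges can be computed exactly in $O(m^{7/4}\log^2 m)$ expected work and $O(m)$ space.*

### 4.2 Per edge within the bounds for counting

With $O(n^2)$ space we can store a few words per bloom on average, although we still cannot store the wedges. We use this space to implement the sampling rule of Section 3.3.

Let $\beta=\lceil m/n\rceil$. Since $m\le\alpha(n-1)$, we have $\beta\le\alpha$. For each bloom $B=B(x,z)$, we store its number $c(B)$ of live wedges and a blocked array over $N(z)$ with block size $\beta$. The position of $y$ has weight $p(\{x,y\})+p(\{y,z\})$ if $(x,y,z)$ is a live wedge, and zero otherwise.

We keep only the blocks that contain the center of some wedge of $B$. There are at most $W$ such blocks over all blooms. Their number is also at most
$$n\sum_z\lceil\deg(z)/\beta\rceil\le n(n+2m/\beta)\le 3n^2.$$
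Thus the space is $O(\min(n^2,\alpha m))$. We find the blooms and blocks by enumerating the wedges one at a time and inserting their block identifiers into balanced search trees. This takes $O(\alpha m\log m)$ work and stays within the space bound.

$\mathrm{Count}(e)$ sums $c(B)-1$ over the blooms of the live wedges containing $e$. Changing $p(e)$ updates one weight for each of those wedges. Both take $O((1+h(e))\log m)$ work.

To delete $f$, we first update the counts and weights for all wedges that die. Each such wedge, in a bloom $B$, then gives two loss lists. The first has a single entry, the twin of $f$ with amount $c(B)$. The second contains the edges of the remaining live wedges of $B$, each with amount one. No edge appears twice in this list, because the wedges of a bloom are edge-disjoint. The blocked array of $B$ gives its total length and supports its searches.

A check of $e$ takes $O((1+h(e))\log m+\beta)$ work, if we include the wake that caused it and exclude any wakes that it causes. Summing this over all edges gives $O(\alpha m\log m)$. Lemmas 3.3 and 3.2 give the following theorem.

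**Theorem 4.6.** *The wing numbers of a bipartite graph with $n$ vertices, $m$ edges, and arboricity $\alpha$ can be computed exactly in $O(\alpha m\log^3 m)$ expected work and $O(\min(n^2,\alpha m))$ space.*

### 4.3 Per vertex in linear space

The items are now the vertices of $U$. For distinct $u,u'\in U$ with a common neighbor $v$, let $c_v(u,u')$ be the number of their common neighbors that precede $v$. This is the number of butterflies of $G$ on $u$ and $u'$ whose later vertex in $V$ is $v$. For a weight vector $q$ on $U$ and an edge $\{u,v\}$, define
$$A_q(u,v)=\sum_{u'\in N(v)\setminus\{u\}}q(u')\,c_v(u,u').$$
If $q$ is the indicator of the live vertices, then $s(u)=\sum_{v\in N(u)}A_q(u,v)$ for every live $u$. If $q$ is the vector of rates, these sums will be the lengths of our loss lists. In both cases, the weights are $O(\log m)$-bit multiples of $1/M$.

#### 4.3.1 Weighted counts

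**Lemma 4.7.** *Starting from $q=0$, we can support the following operations in $O(m)$ space, each in $O(\deg(u)\sqrt m\log m)$ amortized work: change $q(u)$, and report $A_q(u,v)$ for all $v\in N(u)$.*

*Proof.* A *pair operation* on $u$ and $u'$ walks the shorter of their adjacency arrays in order and finds their common neighbors. The $i$-th common neighbor $v$ has $c_v(u,u')=i-1$. So the effect of a change in $q(u')$ on all values $A_q(u,\cdot)$ can be applied in $O(\min(\deg(u),\deg(u')))$ work.

We store values $\hat A(u,v)$ only for light $u$. A query at a heavy vertex is answered from scratch by pair operations with all other vertices of $U$. A change at a heavy vertex is applied at once to all stored values in the same way. Both take $O(m)$ work, which is within the bound.

A light vertex $u$ has *level* $\lfloor\log_2\deg(u)\rfloor$, which is at most $J=\lfloor\log_2\sqrt m\rfloor$. We keep buffers $0,\dots,J$. A change at a light vertex $u'$ of level $i$ is recorded in each of the buffers $i,\dots,J$. The record in buffer $j$ is responsible for the effect of the change on those light vertices $u$ for which the larger of the levels of $u$ and $u'$ is $j$. Thus exactly one record is responsible for each light $u\neq u'$. Our invariant is that $A_q(u,v)$ equals $\hat A(u,v)$ plus the effects for which the buffered records are responsible.

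The *volume* of a buffer is the sum of $\deg(u')$ over its records. We flush buffer $j$ as soon as its volume reaches $2^j\sqrt m$. The buffers therefore take $O(\sum_{j\le J}2^j\sqrt m)=O(m)$ space.

To flush buffer $j$, let $\delta$ be the vector of net changes recorded in it. Let $U_i$ be the set of light vertices of $U$ with level at most $i$, with $U_{-1}=\emptyset$. Define
$$F_i(u,v)=\sum_{u'\in (N(v)\cap U_i)\setminus\{u\}}\delta(u')\,c_v(u,u')\quad\text{for }u\in U_i,$$
and let $F_i(u,v)=0$ for $u\notin U_i$. The buffer is responsible for exactly $F_j-F_{j-1}$. We add this to $\hat A$ and empty the buffer.

We compute $F_i$ for one vertex $v\in V$ at a time. By walking the adjacency arrays of the vertices in $N(v)\cap U_i$, we accumulate in a scratch array the sums
$$t(v')=\sum_{u'\in N(v)\cap N(v')\cap U_i}\delta(u')\qquad(v'\prec v).$$
A second walk gives, for each $u\in N(v)\cap U_i$,
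$$F_i(u,v)=\sum_{v'\in N(u),\ v'\prec v}\bigl(t(v')-\delta(u)\bigr),$$
and a third walk resets the scratch array. A flush thus takes $O(m)$ space and $O(m+\sum_{u\in U_j}\deg(u)^2)=O(2^jm)$ work. This is $O(\sqrt m)$ per unit of volume. A change at $u'$ adds volume $\deg(u')$ to $O(\log m)$ buffers, which proves the bound for changes.

To answer a query at a light vertex $u$ of level $i$, we copy $\hat A(u,\cdot)$ and apply the responsible records by pair operations. Buffer $i$ takes work proportional to its volume, which is $O(\deg(u)\sqrt m)$. In a buffer $j>i$, only the records of level exactly $j$ are responsible, and we keep these in a separate sublist. There are at most $\sqrt m$ of them, and each takes $O(\deg(u))$ work. Buffers $j<i$ have no responsible records. Summing over the buffers proves the bound for queries. ∎

#### 4.3.2 Loss lists

We keep two copies of the structure in Lemma 4.7. The first holds the indicator of the live vertices and answers Count. It is initialized with one change per vertex. The second holds the rates $p$.

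For each pair of heavy vertices $v'\prec v$ in $V$, we also keep a blocked array over $N(v)$ with block size $\beta=\lceil\sqrt m\rceil$. The position of $u'$ has weight $p(u')$ if $u'\in N(v')$, and zero otherwise. The total number of blocks is at most $\sqrt m(\sqrt m+m/\beta)\le 2m$. A vertex $u$ is adjacent to at most $\deg(u)\sqrt m$ heavy pairs, so changing $p(u)$ in all of these arrays takes $O(\deg(u)\sqrt m\log m)$ work.

To delete $u$, we set both of its weights to zero and process the following loss lists.

1. For each light $v\in N(u)$, a list of the entries $(u',c_v(u,u'))$ for $u'\in N(v)\setminus\{u\}$, in order of nondecreasing degree.
2. For each pair of heavy vertices $v'\prec v$ in $N(u)$, a list of their common neighbors, each with amount one.

Consider a butterfly on $u$ and $u'$ with vertices $v'\prec v$ in $V$. If $v$ is light, the butterfly is counted in the list of $v$. Otherwise, $v$ and $v'$ are both heavy, and it is counted in the list of this pair. So the amounts of each surviving vertex sum to the decrease in its count. Deleted vertices may appear in the lists, but their intervals are empty.

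For lists of the second kind, the blocked arrays give the lengths and support searches in $O(\sqrt m)$ work.

For lists of the first kind, the lengths are the values $A_p(u,v)$, which we obtain with a single query. Whenever a vertex $u'$ is woken during the deletion, we correct these lengths with one pair operation, in $O(\deg(u'))$ work. To search such a list, we walk it from the beginning and evaluate each amount by a pair operation. If the search stops at $u'$, it has visited at most $\sqrt m$ vertices, each of degree at most $\deg(u')$. It therefore takes $O(\deg(u')\sqrt m)$ work, which we assign to the wake of $u'$.

With this accounting, each check or wake of a vertex $u$ takes $O(\deg(u)\sqrt m\log m)$ amortized work. The degrees in $U$ sum to $m$, so Lemmas 3.3 and 3.2 give the following theorem.

**Theorem 4.8.** *The tip numbers of either side of a bipartite graph with $m$ edges can be computed exactly in $O(m^{3/2}\log^3 m)$ expected work and $O(m)$ space.*

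## 5 Related Work

Zou [15] introduced butterfly peeling by edges, and Sarıyüce and Pinar [12] studied both the tip and wing decompositions. Wang et al. [14] introduced the bloom index, and we use their notions of blooms and twins. Shi and Shun [13] give parallel algorithms with and without stored wedges, and their space bounds are the starting point of this paper. Lakhotia et al. [7, 8] reduce synchronization in parallel peeling by dividing the hierarchy into ranges that can be peeled independently. For static counting, the wedge decomposition is due to Chiba and Nishizeki [3], and Burkhardt and Harris [2] give simple space-efficient algorithms.

The closest work is that of Lin et al. [10], who avoid butterfly enumeration in edge peeling. Re-examining a counter only after a constant fraction of its gap may have been used is the central idea of distributed tracking, studied by Cormode et al. [4], who also use random signals. The main loop of Section 3.1 is an instance of this idea. Our contribution is to deliver the signals and compute the exact counts without storing the wedges.

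Our structures also draw on dynamic algorithms. Hanauer et al. [6] maintain 4-cycle counts using, among other tables, wedge counts between high-degree vertices. Assadi and Shah [1] improve their update time by treating old and recent updates separately and using fast matrix multiplication. Section 4.1.1 uses both a high-degree table and a separation of old and recent updates. The structures of [1, 6] are not restricted to linear space, and they do not identify the edges whose counts have fallen below a threshold. Finally, using a short record of earlier operations to avoid repeating an expensive scan is related in spirit to the online matrix-vector algorithm of Larsen and Williams [9].

## 6 Conclusion

We have shown that exact wing and tip decompositions can be computed in linear space and truly subquadratic expected work. For tip decomposition, and for wing decomposition when $m=\Omega(n^2)$, the work in linear space is $O(m^{3/2}\log^3 m)$. For wing decomposition in general, the exponent $7/4$ comes from balancing the cost of reading the logs against the cost of the scans that follow a clearing. We do not know whether this exponent can be lowered to $3/2$ in linear space. We also leave open whether our bounds can be achieved deterministically, or together with the span bounds of [13].
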